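# Sparse Sobolev Regression: A Product Law for Estimation and Variable Selection under Arbitrary Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $L^2$-norm of a partial derivative is a common score for the importance of a covariate. We determine how well a bounded regression function can be learned from bounds $a_1,\dots,a_d$ on these scores alone. Over all log-concave designs on the unit cube, with no restriction on correlations, the minimax squared error has order $\min\{1,\varepsilon^2\}$, where
$$n\varepsilon^2=\prod_{k=1}^d(1+a_k/\varepsilon).$$
The constants do not depend on $n$, $d$ or the scores, and unlabeled data cannot improve the rate. A single estimator adapts to unknown scores at an additive cost, which we show is necessary in high dimension. When the sum of the scores is bounded and $d\ge\log n$, the minimax rate is $(\log n)^{-2}+\sqrt{(\log d)/n}$. The proof rests on a nonlinear form of Maurey's lemma: under any such design, a function is within $J^{-1/2}\sum_ka_k$ of a function of $J$ coordinates.

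## I. Introduction

Nonparametric regression with many covariates is feasible only when the regression function has some structure. Let $\Omega=[0,1]^d$, and suppose that we observe $n$ independent copies of $(X,Y)\in\Omega\times\mathbb R$ from the model
$$Y=f_0(X)+\xi,\qquad \mathbb E[\xi\mid X]=0. \tag{1}$$
A natural structural assumption is that most covariates matter little. Given a probability measure $\nu$ on $\Omega$, the importance of the $k$-th covariate can be measured by the *score*
$$a_k(f)=\|D_kf\|_{L^2(\nu)}.$$

Ding, Duan, Jiao and Yang [1] fit ReQU networks with the penalty $\sum_ka_k(f)^2$, estimated from unlabeled data, and select variables by the fitted scores. Their selection theory keeps $d$ fixed and assumes that all but $d^*$ scores vanish. They propose sparse penalties as a further direction. The standard candidate, due to Rosasco et al. [2], is
$$\sum_{k=1}^d\|D_kf\|_{L^2(\nu)}. \tag{2}$$

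For linear functions, (2) is the lasso penalty. A bound on it gives prediction risk of order $\sqrt{(\log d)/n}$, even when no coefficient vanishes and the covariates are strongly correlated [3]–[5]. For nonlinear functions, a bound on (2) allows every variable to be active and allows interactions of every order. This raises the following questions.

> *Are small scores enough to overcome the curse of dimensionality when the covariates are correlated? How does the best attainable error depend on the whole vector of scores, and does it depend on the amount of unlabeled data?*

We answer these questions for log-concave designs.

### A. Contributions

1. We prove a nonlinear Maurey lemma (Theorem IV.2). It has the same dimension-free rate as the linear lemma and needs no eigenvalue or incoherence condition.
2. We determine the minimax risk for every $n$, $d$ and vector of score bounds, up to constants independent of all three (Theorems IV.4 and V.1). The upper bound uses no unlabeled data, and the lower bound holds for a known design.
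3. We construct one estimator that adapts to the scores and the design and uses at most $\log^2n$ variables. Its extra cost is optimal when $d$ is at least a fixed power of the number of nonzero scores.
4. We obtain the minimax rates over all $\ell_q$-balls of scores (Corollary VI.1). The dimension enters logarithmically exactly when $q\le1$. We also give an error bound for gradient-based variable selection (Corollary VI.2).

### B. Main Results Overview

For $a\in[0,\infty)^d$, let $\varepsilon_n(a)$ be the unique positive solution of
$$n\varepsilon^2=\prod_{k=1}^d\Big(1+\frac{a_k}{\varepsilon}\Big). \tag{3}$$
Define also
$$\tau_n=\sqrt{\frac{\log(ed)}n},\qquad t=\min\{\tau_n,\|a\|_1\},\qquad \psi_n(a)=\sum_{k=1}^d\min\{t^2,ta_k\}. \tag{4}$$
The term $\varepsilon_n^2$ is the cost of nonlinearity, and $\psi_n$ is the cost of locating the important variables. Every rate in Table I is both an upper and a lower bound, after truncation at $1$.

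**Table I. Minimax squared error**

| Constraint on the scores | Rate | Range |
|---|---|---|
| $a_k(f_0)\le a_k$ for all $k$ | $\varepsilon_n(a)^2$ | all $n,d,a$ |
| The same, up to an unknown permutation | $\varepsilon_n(a)^2+\psi_n(a)$ | $d\ge(4\Vert a\Vert_0)^4$ |
| $d^*$ scores at most $1$, the rest zero | $n^{-2/(2+d^*)}+d^*\tau_n^2$ | $d\ge(4d^*)^4$ |
| $\sum_ka_k(f_0)^q\le1$, $0<q\le1$ | $(\log n)^{-2/q}+\tau_n^{2-q}$ | $d\ge\log n$ |
| $\sum_ka_k(f_0)^q\le1$, $q>1$ | $d^{2-2/q}(\log n)^{-2}$ | $d\ge\log n$ |

### C. Preliminaries and Notations

A probability measure is *log-concave* if it has a log-concave density on the affine hull of its support. This property is preserved by affine maps, convolution, and conditioning on convex sets of positive measure.

We write $x_S=(x_k)_{k\in S}$, and $\|a\|_0$ is the number of nonzero entries of $a$. Tensors carry the Euclidean norm. The letter $C$ denotes absolute constants. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on the parameters $B,\sigma,\kappa$ introduced below. Throughout, $n\ge3$.

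### D. Organization

Section II reviews related work, and Section III defines the estimator. Upper and lower bounds appear in Sections IV and V. Section VI gives applications, and Section VII concludes. The proofs are in the appendices.

## II. Related Work

### A. Nonparametric Variable Selection

Rates and selection thresholds for functions of a few variables are studied in [7]–[9], under exact sparsity of the function or of its additive components. Rosasco et al. [2] combine (2) with a reproducing kernel norm and prove consistency in fixed dimension. The quadratic gradient penalty of [1] is extended to convex losses in [10].

In fixed dimension, products of directional radii appear in the classical rates for anisotropic smoothness classes [11]. Equation (3) holds uniformly in the dimension and also accounts for the combined effect of scores smaller than the target accuracy.

### B. Sparse Approximation

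Maurey's lemma [6] approximates a linear combination by sampling its terms. It underlies the linear rates in [4], [5]. For independent covariates, the Poincaré inequality shows that variables with small scores can be discarded [12], and Austin [13] proves a related theorem under $L^1$ bounds.

Discarding small scores fails under correlation. If $X_1=\dots=X_d$, the function $d^{-1}\sum_kx_k$ has scores $1/d$ and variance independent of $d$. We sample coordinates instead. The analysis uses the comparison of noisy channels with erasure channels, following Polyanskiy and Wu [18] and its $\chi^2$ form in [19]. We combine it with the Brascamp–Lieb inequality [20] for Gaussian posteriors, as in stochastic localization [21].

### C. Regression under Log-Concave Designs

Bizeul and Klartag [14] obtain the rate $\log d/\log n$ for Lipschitz regression under isotropic log-concave designs that admit polynomial approximation at the Gaussian rate. According to [15], they later announced this approximation rate for strongly log-concave measures. The argument given in [15] uses the heat-flow analysis of Klartag and Putterman [17], and the exact constant is obtained in [16].

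Our Lemma A.5 borrows this heat-flow strategy. It replaces curvature by bounded support and starts from a finite noise level. It also keeps the number of monomials independent of the dimension.

## III. Sparse Sobolev Regression

Let $\mu$ be the law of $X$. As in [1], it may differ from the measure $\nu$ that defines the scores.

**Assumption 1 (Design).** The measure $\nu$ is log-concave on $\Omega$, and $\mu\le\kappa\nu$ for some $\kappa\ge1$.

**Assumption 2 (Noise).** For some $\sigma>0$ and all real $u$, $\mathbb E[e^{u\xi}\mid X]\le e^{\sigma^2u^2/2}$.

**Assumption 3 (Regression function).** For some $B>0$, $f_0\in C^1(\Omega)$ and $|f_0|\le B$.

Assumption 1 covers uniform distributions on convex subsets of $\Omega$ and truncated Gaussians with arbitrary covariance. Some condition on the design is necessary. If $\nu$ is uniform on small neighborhoods of the $2^d$ vertices, a function can take arbitrary values on these neighborhoods while all its scores vanish.

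### A. Models

A *model* $\mathfrak m$ consists of:

- an integer $M\ge1$ and a set $S\subseteq\{1,\dots,d\}$ with $|S|\le4M^2$;
- integers $\ell_k\ge1$ for $k\in S$, which partition $\Omega$ into $L=\prod_{k\in S}\ell_k$ boxes by cutting coordinate $k$ into $\ell_k$ equal intervals;
- for each box, a list of $\lfloor e^{17M}\rfloor$ monomials of degree at most $14M$ in the variables $S$, centered at the center of the box, with repetitions allowed.

Let $\mathcal F_{\mathfrak m}$ be the span of these monomials, each restricted to its box. Put
$$D(\mathfrak m)=e^{22M}L,\qquad \Delta(\mathfrak m)=D(\mathfrak m)+|S|\log(ed).$$
We have not optimized the numerical constants.

### B. The Estimator

Split the sample into parts of sizes $n_1=\lceil n/2\rceil$ and $n_2=\lfloor n/2\rfloor$, and put $b^2=B^2+\sigma^2$. Let $\hat f_{\mathfrak m}$ be the minimum-norm least-squares fit in $\mathcal F_{\mathfrak m}$ on the first part, truncated to $[-b,b]$. Define $\hat f=\hat f_{\hat{\mathfrak m}}$, where
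$$\hat{\mathfrak m}\in\mathop{\rm arg\,min}_{D(\mathfrak m)\le n}\Big\{\sum_{i>n_1}(\hat f_{\mathfrak m}(X_i)-Y_i)^2+4b^2\Delta(\mathfrak m)\Big\}. \tag{5}$$
If no model is admissible, set $\hat f=0$. The constraint $D(\mathfrak m)\le n$ implies that $\hat f$ depends on at most $\log^2n$ variables.

## IV. Convergence Rate Analysis

We first reduce estimation to approximation, using the model-selection method of [23].

**Lemma IV.1 (Oracle inequality).** *Under Assumptions 2 and 3, every model with $D(\mathfrak m)\le n$ satisfies*
$$\mathbb E\|\hat f-f_0\|_{L^2(\mu)}^2\lesssim\inf_{h\in\mathcal F_{\mathfrak m}}\|h-f_0\|_{L^2(\mu)}^2+\frac{\Delta(\mathfrak m)}n.$$
*If (5) is restricted to models with one prescribed set $S$, the bound holds for those models with $D$ in place of $\Delta$.*

The next theorem explains why few variables suffice.

**Theorem IV.2 (Nonlinear Maurey lemma).** *Let $X\sim\nu$ be log-concave on $\Omega$, and let $f\in C^1(\Omega)$. Include each index $k$ in $S$ independently with probability $p_k$. Then, with $0/0=0$,*
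$$\mathbb E_S\big\|f-\mathbb E[f\mid X_S]\big\|_{L^2(\nu)}^2\le\frac14\sum_{k:\,p_k<1}\frac{a_k(f)^2}{p_k}.$$
*In particular, for every integer $J\ge1$ there is a set $S$ with $|S|\le J$ and*
$$\big\|f-\mathbb E[f\mid X_S]\big\|_{L^2(\nu)}\le\frac1{\sqrt J}\sum_{k=1}^da_k(f).$$

This theorem gives no bound on the derivatives of $\mathbb E[f\mid X_S]$, so we cannot simply apply a smoothness-based approximation result to that function. We therefore sample the coordinates and construct the polynomials in one argument.

**Lemma IV.3 (Approximation error).** *Let $\nu$ be log-concave on $\Omega$, let $f\in C^1(\Omega)$ satisfy $a_k(f)\le a_k$ for all $k$, and let $0<\tau\le\varepsilon$. There is a random model $\mathfrak m$ that always satisfies*
$$|S|\le4\sum_k\min\{1,a_k/\tau\},\qquad D(\mathfrak m)\le e^{22}\prod_k(1+C_0a_k/\varepsilon),$$
*where $C_0$ is absolute, and for which*
$$\mathbb E\inf_{h\in\mathcal F_{\mathfrak m}}\|f-h\|_{L^2(\nu)}^2\le C\Big(\varepsilon^2+\sum_k\min\{\tau^2,\tau a_k\}\Big).$$
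*The law of $S$ depends only on $(a,\varepsilon,\tau)$.*

The two lemmas give the upper bounds.

**Theorem IV.4 (Convergence rates).** *Suppose that Assumptions 1–3 hold and $a_k(f_0)\le a_k$ for all $k$.*

*(i) The estimator (5), which uses only $B$, $\sigma$ and the labeled data, satisfies*
$$\mathbb E\|\hat f-f_0\|_{L^2(\mu)}^2\lesssim\min\{1,\varepsilon_n(a)^2+\psi_n(a)\}.$$

*(ii) There is an estimator that additionally uses $a$ and has risk $\lesssim\min\{1,\varepsilon_n(a)^2\}$.*

## V. Minimax Optimality

Let $\mathcal P(a)$ be the set of regression problems that satisfy Assumptions 1–3 and $a_k(f_0)\le a_k$ for all $k$. Let $\mathcal P^{\rm sym}(a)$ be the union of these sets over all permutations of $a$. Define
$$\mathcal R_{n,m}(\mathcal P)=\inf_{\hat f}\sup_{\mathcal P}\mathbb E\|\hat f-f_0\|_{L^2(\mu)}^2,$$
where the estimator also receives $m$ independent unlabeled observations from $\nu$.

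**Theorem V.1 (Product law).** *For all $n\ge3$, $m\ge0$, $d\ge1$ and $a\in[0,\infty)^d$,*
$$\mathcal R_{n,m}(\mathcal P(a))\asymp\min\{1,\varepsilon_n(a)^2\}.$$
*If $d\ge(4\|a\|_0)^4$, then also*
$$\mathcal R_{n,m}(\mathcal P^{\rm sym}(a))\asymp\min\{1,\varepsilon_n(a)^2+\psi_n(a)\}.$$

A variable with $a_k\gg\varepsilon$ multiplies the required sample size by about $a_k/\varepsilon$. The variables with $a_k\ll\varepsilon$ together multiply it by about $\exp(\sum a_k/\varepsilon)$. The latter factor reflects correlation, since many weak variables can act as one strong variable.

Neither rate depends on $m$. Over these classes, unlabeled data improve the worst-case error by at most a constant factor.

## VI. Applications

### A. Weakly Sparse Regression Functions

Let $\mathcal B_q$ be the union of $\mathcal P(a)$ over all $a$ with $\sum_ka_k^q\le1$.

**Corollary VI.1.** *Let $d\ge\log n$. With constants that may also depend on $q$,*
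$$\mathcal R_{n,m}(\mathcal B_q)\asymp\begin{cases}\min\{1,(\log n)^{-2/q}+\tau_n^{2-q}\},&0<q\le1,\\ \min\{1,d^{2-2/q}(\log n)^{-2}\},&1<q<\infty.\end{cases}$$

Thus, as $n\to\infty$, the unit ball of (2) can be learned consistently if and only if $\log d=o(n)$. For the ball of the quadratic penalty in [1], a fixed small error requires $\exp(\Theta(\sqrt d))$ labels.

### B. Gradient Estimation and Variable Selection

Individual derivatives need not be identifiable under Assumption 1 alone. Suppose in addition that $\nu$ is known, has a density, and satisfies $\nu\le\kappa\mu$. Suppose also that, for some $\beta>0$,
$$|(\nabla f_0,\nabla h)_{L^2(\nu)}|\le\beta\|h\|_{L^2(\nu)}\qquad\text{for all }h\in H^1(\nu). \tag{6}$$
This is the inequality that [1] derives from a Neumann condition and Green's formula.

Let $\rho\asymp\varepsilon_n(a)^2+\psi_n(a)$ be the bound on $\mathbb E\|\hat f-f_0\|_{L^2(\nu)}^2$ supplied by Theorem IV.4. Put $\lambda=\sqrt\rho/\beta$ and
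$$\tilde f=\mathop{\rm arg\,min}_{f\in H^1(\nu)}\big\{\|f-\hat f\|_{L^2(\nu)}^2+\lambda\|\nabla f\|_{L^2(\nu)}^2\big\}.$$

**Corollary VI.2 (Selection error).** *Under these conditions,*
$$\mathbb E\|\nabla(\tilde f-f_0)\|_{L^2(\nu)}^2\le\beta\sqrt\rho.$$
*For every $\delta>0$, with probability at least $1-4\beta\sqrt\rho/\delta^2$, the set $\{k:a_k(\tilde f)>\delta/2\}$ contains every variable with $a_k(f_0)\ge\delta$ and no variable with $a_k(f_0)=0$.*

This gives a rate for selection consistency, a question raised in [1], for a thresholded selector and growing $d$. We do not claim that this rate is optimal.

## VII. Conclusion

Over log-concave designs on the cube, the partial-derivative scores determine the minimax regression error through equation (3). A bound on their sum makes the sample complexity logarithmic in the dimension, without exact sparsity, additivity or a condition on correlations.

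The estimator uses exhaustive search, and we make no claim of computational efficiency. Our results exploit only first derivatives. Extending the product law to higher smoothness and to unbounded designs remains open.

## Appendix A. Supplemental Lemmas

Let $Z$ be a bounded random vector in $\mathbb R^J$. Put $Z(s)=Z+W(s)$, where $W$ is a standard Brownian motion independent of all other variables. For bounded $g$, define
$$g_s(y)=\mathbb E[g(Z)\mid Z(s)=y],\qquad V_g(s)=\mathbb E\,g_s(Z(s))^2.$$
Unmarked norms of random variables are $L^2$-norms, so $V_g(0)=\|g\|^2$.

The first lemma is due to Klartag and Putterman [17]. We include the proof for bounded variables.

**Lemma A.1.** *The function $V_g$ is continuous on $[0,\infty)$, and $V_g'(s)=-\mathbb E|\nabla g_s(Z(s))|^2$ for $s>0$. If $Z$ is log-concave, then*
$$V_g(s)\le V_g(0)^{1-s}V_g(1)^s,\qquad 0\le s\le1.$$

*Proof.* Continuity at zero follows from martingale convergence. Let $e^{-U_s}$ be the density of $Z(s)$. Spatial derivatives of $g_s$ are multiples of posterior cumulants of bounded variables, so they are bounded locally uniformly in $s>0$. The density has Gaussian tails, and $\nabla U_s$ grows at most linearly. These facts justify the differentiations and integrations by parts below.

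The heat equation gives $\partial_sg_s=Ag_s$, where $A=\frac12\Delta-\nabla U_s\cdot\nabla$. It also gives
$$\frac d{ds}\int h_se^{-U_s}=\int(\partial_sh_s-Ah_s)e^{-U_s}.$$
Taking $h_s=g_s^2$ yields the formula for $V_g'$. Taking $h_s=|\nabla g_s|^2$ yields
$$V_g''=\int\big(|\nabla^2g_s|^2+2\langle\nabla^2U_s\nabla g_s,\nabla g_s\rangle\big)e^{-U_s}.$$
If $Z$ is log-concave, then $U_s$ is convex. With $\mathcal L=\Delta-\nabla U_s\cdot\nabla$, Bochner's identity gives $V_g''\ge\int(\mathcal Lg_s)^2e^{-U_s}$. Since $V_g'=\int g_s\,\mathcal Lg_s\,e^{-U_s}$, Cauchy–Schwarz gives $V_gV_g''\ge(V_g')^2$.

Gaussian convolution is injective, so $V_g$ is positive unless $g(Z)=0$ almost surely. Hence it is log-convex or identically zero. ∎

**Lemma A.2.** *If $|Z|^2\le M$, then*
$$V_g(s)\le e^{M/(2s)}\sum_{j\ge0}\frac{|\mathbb E[g(Z)(Z-\mathbb EZ)^{\otimes j}]|^2}{s^jj!}.$$
*In particular, if $\mathbb Eg(Z)=0$, then $V_g(s)\le e^{M/(2s)}(e^{4M/s}-1)\|g\|^2$.*

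*Proof.* Put $z=(Z-\mathbb EZ)/\sqrt s$ and $\ell(z,y)=e^{z\cdot y-|z|^2/2}$. With $\gamma$ the standard Gaussian measure,
$$V_g(s)=\int\frac{(\mathbb E[g(Z)\ell(z,y)])^2}{\mathbb E\ell(z,y)}\,d\gamma(y).$$
By Jensen's inequality, the denominator is at least $e^{-M/(2s)}$. Now use $\int\ell(z,y)\ell(z',y)\,d\gamma(y)=e^{z\cdot z'}$ and expand the exponential. The last claim follows from $|Z-\mathbb EZ|^2\le4M$. ∎

**Lemma A.3 (Scalar comparison).** *Let $Z$ have any distribution on an interval of length one, and let $\mathbb Eg(Z)=0$. For $0<p\le1$ and $s\ge1$,*
$$V_g\big(1/(4p)\big)\le pV_g(0),\qquad V_g(3s/p)\le pV_g(s).$$

*Proof.* For $u>s\ge0$, differentiating the posterior gives
$$g_u'(y)=\frac{\operatorname{Cov}\big(g_s(Z(s)),Z(s)\mid Z(u)=y\big)}{u-s}.$$
Suppose that all these posterior variances of $Z(s)$ are at most $v$. Lemma A.1 then gives $-V_g'(u)\le vV_g(s)/(u-s)^2$. By Lemma A.2, $V_g$ vanishes at infinity, so
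$$V_g(u)\le\frac{v}{u-s}V_g(s).$$

For $s=0$, take $v=1/4$ and $u=1/(4p)$. For $s\ge1$,
$$U_s''=\frac1s-\frac{\operatorname{Var}(Z\mid Z(s))}{s^2}\ge\frac3{4s}.$$
A further Gaussian observation only increases this curvature, so Brascamp–Lieb allows $v=4s/3$. Take $u=3s/p$ and use $u-s\ge2s/p$. ∎

**Lemma A.4 (Randomly observed coordinates).** *Let $X$ be log-concave on a translate of $\Omega$, and let $f$ be $C^1$ there. Include each $k$ in $S$ independently with probability $p_k$. Observe*
$$O=\big(S,(X_k+\sqrt{s_k}N_k)_{k\in S}\big),$$
*where the $N_k$ are independent standard Gaussians. Then, with $\infty\cdot0=0$,*
$$\mathbb E\operatorname{Var}(f(X)\mid O)\le\sum_kt_k\,\mathbb E|D_kf(X)|^2,\qquad t_k=\begin{cases}s_k,&p_k=1,\\1/(4p_k),&p_k<1,\ s_k=0,\\3\max\{1,s_k\}/p_k,&p_k<1,\ s_k>0.\end{cases}$$

*Proof.* The left side is continuous in $p$ and nondecreasing in each $s_k$. By taking limits, we may assume that $0<t_k<\infty$ for all $k$. In the third case, we may also raise $s_k$ to $\max\{1,s_k\}$.

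Fix $k$ with $p_k<1$, and condition on the observations $O_{-k}$ of the other coordinates. Set
$$g(x)=\mathbb E[f(X)\mid O_{-k},X_k=x]-\mathbb E[f(X)\mid O_{-k}],$$
and compute $V_g$ under the conditional law of $X_k$. The $k$-th observation reduces the expected conditional variance of $f(X)$ by $p_kV_g(s_k)$. Always observing $X_k+\sqrt{t_k}N_k$ instead would reduce it by $V_g(t_k)$, which is no larger by Lemma A.3.

Make this replacement one coordinate at a time. The expected conditional variance never decreases. At the end, the posterior of $X$ is a log-concave measure multiplied by a Gaussian density with covariance $\operatorname{diag}(t_k)$. The Brascamp–Lieb inequality [20] bounds its variance of $f$ by the posterior mean of $\sum_kt_k|D_kf|^2$. For a lower-dimensional support, apply the inequality in the affine hull after rescaling coordinate $k$ by $t_k^{-1/2}$. Taking expectations finishes the proof. ∎

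**Lemma A.5 (Sparse polynomial approximation).** *Let $M=2^i$ for an integer $i\ge0$. Let $Z$ be log-concave with $Z_k^2\le w_k$, where $w_k>0$ and $\sum_kw_k\le M$. For a bounded random variable $F$, put*
$$\omega(s)=\|F-\mathbb E[F\mid Z(s)]\|.$$
*There is a polynomial $P$ of degree at most $14M$, with at most $e^{17M}$ monomials, such that*
$$\|F-P(Z)\|^2\le C\sum_{j\ge0}4^{-j}\omega(2^j/M)^2.$$

*Proof.* The claim is immediate if $Z$ has no coordinates. Otherwise we proceed in three steps.

*Step (I): choice of monomials.* Put $w=\sum_kw_k$ and $K=\lceil e^{14M}\rceil$. Fix $1\le j\le14M$. Draw indices $k_1,\dots,k_j$ independently with probabilities $w_k/w$, and let $\phi=\prod_{r\le j}Z_{k_r}/\sqrt{w_{k_r}}$. Then $|\phi|\le1$.

Regard $\phi\otimes\phi$ as a rank-one operator on the $L^2$-space of the law of $Z$. The average of $K$ independent copies differs from its mean by at most $1/K$ in expected squared Hilbert–Schmidt norm. Fix copies that achieve this bound. Every $g$ orthogonal to them satisfies
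$$|\mathbb E[g(Z)Z^{\otimes j}]|^2=w^j\,\mathbb E_\phi\langle g,\phi\rangle^2\le M^je^{-7M}\|g\|^2. \tag{7}$$
Collect these monomials over all $j$ and add the constant function. Their number is at most $1+14MK\le e^{17M}$.

Let $P(Z)$ be the projection of $F$ onto their span, and put $g(Z)=\mathbb E[F\mid Z]-P(Z)$. This function is bounded and centered, and it satisfies (7).

*Step (II): decay under smoothing.* The binomial formula and (7) give
$$|\mathbb E[g(Z)(Z-\mathbb EZ)^{\otimes j}]|^2\le e^{-7M}(4M)^j\|g\|^2,\qquad j\le14M.$$
For every $j$, the same bound holds without the factor $e^{-7M}$. Also, $\sum_{j>14M}(4M)^j/j!\le e^{-14M+4eM}\le e^{-3M}$. Lemma A.2 therefore yields
$$V_g(1)\le2e^{-5M/2}\|g\|^2\le e^{-M}\|g\|^2.$$
By Lemma A.1,
$$V_g(s)\le e^{-Ms}\|g\|^2,\qquad 0\le s\le1. \tag{8}$$

*Step (III): martingale decomposition.* Put $s_j=2^j/M$ and $F_s=\mathbb E[F\mid Z(s)]$. The process $F_s$ is a reverse martingale, and
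$$F-\mathbb EF=(F-F_{s_0})+\sum_{j<i}(F_{s_j}-F_{s_{j+1}})+(F_1-\mathbb EF).$$
The $j$-th difference has norm at most $\omega(s_{j+1})$ and is measurable with respect to $(Z(u))_{u\ge s_j}$. Take the inner product with $g(Z)$, and use $\mathbb E[Fg(Z)]=\|g\|^2$ and (8). This gives
$$\|g\|\le\omega(s_0)+\sum_{j<i}e^{-2^{j-1}}\omega(s_{j+1})+e^{-M/2}\|F_1-\mathbb EF\|.$$

To bound the last term, let $h(Z)=\mathbb E[F\mid Z]-\mathbb EF$. Lemma A.2 gives $V_h(16M)\le\|h\|^2/2$. Hence
$$\|F_1-\mathbb EF\|^2\le\|h\|^2\le2\big(\|h\|^2-V_h(16M)\big)\le2\omega(16M)^2.$$
Since $16M=s_{2i+4}$ and $e^{-M/2}\le C4^{-(2i+4)}$, we obtain $\|g\|\le C\sum_j4^{-j}\omega(s_j)$.

Finally, $\|F-P(Z)\|^2\le\omega(s_0)^2+\|g\|^2$. Cauchy–Schwarz completes the proof. ∎

## Appendix B. Proofs of Results in Section IV

**Proof of Lemma IV.1.** For given $(M,S,\ell)$, the logarithm of the number of models is at most
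$$14Me^{17M}L\log(4M^2+1)\le e^{21M}L.$$
At most $L^{|S|}\le e^{4M^2L}$ vectors $\ell$ have product $L$. Thus, for fixed $S$,
$$\sum_{\mathfrak m}e^{-D(\mathfrak m)}\le\sum_{M,L\ge1}e^{-2ML}\le1.$$
Summing over $S$ gives $\sum_{\mathfrak m}e^{-\Delta(\mathfrak m)}\le(1+1/(ed))^d\le2$.

Condition on the first part of the sample. Put $u_{\mathfrak m}=\hat f_{\mathfrak m}-f_0$ and $\eta=1/(4b^2)$. The excess loss at a new observation is $T_{\mathfrak m}=u_{\mathfrak m}(X)^2-2\xi u_{\mathfrak m}(X)$. Assumption 2 and $|u_{\mathfrak m}|\le2b$ give
$$\mathbb Ee^{-\eta T_{\mathfrak m}}\le\mathbb Ee^{-\eta u_{\mathfrak m}(X)^2/2}\le\exp\big(-\eta\|u_{\mathfrak m}\|_{L^2(\mu)}^2/4\big).$$
Let $\bar T_{\mathfrak m}$ be the average over the second part. Jensen's inequality yields
$$\mathbb E\max_{\mathfrak m}\Big\{\eta n_2\Big(\tfrac14\|u_{\mathfrak m}\|_{L^2(\mu)}^2-\bar T_{\mathfrak m}\Big)-\Delta(\mathfrak m)\Big\}\le\log2.$$
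The selected model minimizes $\bar T_{\mathfrak m}+\Delta(\mathfrak m)/(\eta n_2)$. Therefore, for each $\mathfrak m$,
$$\tfrac14\mathbb E\|u_{\hat{\mathfrak m}}\|_{L^2(\mu)}^2\le\|u_{\mathfrak m}\|_{L^2(\mu)}^2+\frac{\Delta(\mathfrak m)+\log2}{\eta n_2}.$$

We now use the following theorem from [22]. If $\mathbb E[Y^2\mid X]\le b^2$, then for any design, least squares on $N$ features, truncated to $[-b,b]$, has expected risk at most that of the best linear combination plus $8b^2N/(n_1+1)$. Here $N\le D(\mathfrak m)$, so averaging over the first part proves the claim. For a prescribed $S$, run the same argument with weights $D(\mathfrak m)$. ∎

**Proof of Theorem IV.2.** The first claim is Lemma A.4 with all $s_k=0$.

For the second, put $A=\sum_ka_k(f)$. If $A=0$, take all $p_k=0$. Otherwise take $p_k=\min\{1,Ja_k(f)/(2A)\}$. Then $\mathbb E|S|\le J/2$, and the squared error $e(S)$ has mean at most $A^2/(2J)$. Some $S$ therefore satisfies $|S|/J+Je(S)/A^2\le1$. ∎

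**Proof of Lemma IV.3.** Put
$$b_k=\min\{1,a_k/\varepsilon\},\qquad \ell_k=\max\{1,\lceil a_k/\varepsilon\rceil\}.$$
Let $M$ be the smallest of $1,2,4,\dots$ that is at least $\sum_kb_k$. Define
$$\tau'=\max\{\tau,\varepsilon/M\},\qquad p_k=\min\{1,a_k/\tau'\},\qquad \gamma_k=b_k/p_k,$$
with $\gamma_k=1$ if $a_k=0$. Then $\tau'\le\varepsilon$ and $b_k\le p_k\le Mb_k$.

*Step (I): the variables.* Include each $k$ in $S$ independently with probability $p_k$. Every $k$ with $\ell_k>1$ is included. By Markov's inequality, the event
$$\mathcal G=\Big\{|S|\le4\sum_kp_k,\quad\sum_{k\in S}\gamma_k\le4M\Big\}$$
has probability at least $1/2$. On $\mathcal G$, the stated bound on $|S|$ holds, and $|S|\le4M^2$.

*Step (II): the boxes.* Partition $\Omega$ according to $\ell$. For a box $Q$ with $\nu(Q)>0$ and center $c$, let $X\sim\nu(\cdot\mid Q)$. Put
$$\tilde X_k=\ell_k(X_k-c_k)\in[-\tfrac12,\tfrac12],\qquad Z=(\sqrt{\gamma_k}\tilde X_k)_{k\in S},\qquad F=f(X).$$
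Both $\tilde X$ and $Z$ are log-concave. Let $\omega_{Q,S}$ be the function $\omega$ of Lemma A.5.

Observing $Z(s)$ is equivalent to observing each $\tilde X_k$, $k\in S$, with noise variance $s/\gamma_k$. In Lemma A.4 we thus have $t_k=s/b_k$ if $a_k\ge\tau'$, and $t_k\le3/p_k+3s/b_k$ otherwise.

The squared derivative of $f$ in the $k$-th local coordinate, averaged over all boxes, is at most $a_k^2/\ell_k^2\le\varepsilon^2b_k^2$. Applying Lemma A.4 in each box gives
$$\mathbb E_S\sum_Q\nu(Q)\,\omega_{Q,S}(s)^2\le3\tau'\sum_{a_k<\tau'}a_k+3sM\varepsilon^2. \tag{9}$$
Considering the two possible values of $\tau'$ shows that
$$\tau'\sum_{a_k<\tau'}a_k\le\varepsilon^2+\sum_k\min\{\tau^2,\tau a_k\}.$$

*Step (III): the polynomials.* Condition $S$ on $\mathcal G$, which at most doubles the bound (9). Apply Lemma A.5 in each box of positive measure, with $w_k=\gamma_k/4$. Choose arbitrary monomials on the other boxes. Summing (9) at $s=2^j/M$ with weights $4^{-j}$ gives the asserted error.

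Finally, $M\le1+2\sum_kb_k$, so
$$D(\mathfrak m)\le e^{22}\prod_k\ell_ke^{44b_k}\le e^{22}\prod_k(1+2e^{44}a_k/\varepsilon).$$
The last inequality uses convexity of the exponential when $a_k\le\varepsilon$, and $\ell_k\le2a_k/\varepsilon$ otherwise. ∎

**Proof of Theorem IV.4.** The estimators are bounded, so we may assume that $e^{22}\varepsilon_n^2\le1$. By continuity of the bounds in $a$, we may also assume that $a\ne0$. For $\varepsilon\ge C_0\varepsilon_n$, the models of Lemma IV.3 satisfy $D(\mathfrak m)\le e^{22}n\varepsilon_n^2\le n$.

For (i), let $t$ be as in (4). Since $\|a\|_1\ge t$, we have $\psi_n\ge t^2$. Apply Lemma IV.3 with $\tau=5t$ and $\varepsilon=\max\{C_0\varepsilon_n,\tau\}$. Some realization has squared error at most $C(\varepsilon_n^2+\psi_n)$.

If $t=\|a\|_1$, then $|S|\le4/5$, so $S$ is empty. Otherwise $t=\tau_n$ and $|S|\tau_n^2\le4\psi_n$. In both cases, Lemma IV.1 and $\mu\le\kappa\nu$ give the result.

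For (ii), take $\varepsilon=C_0\varepsilon_n$ and any $0<\tau\le\varepsilon$ with $\tau\|a\|_1\le\varepsilon^2$. The law of $S$ in Lemma IV.3 is known to the estimator. Draw $S$ from it, independently of the data, and restrict (5) to that set. The second statement of Lemma IV.1, averaged over $S$, gives the bound. Averaging the resulting estimators removes the randomization without increasing the risk. ∎

## Appendix C. Proofs of Results in Section V

**Proof of Theorem V.1.** The upper bounds follow from Theorem IV.4. For the lower bounds, take $N(0,\sigma^2)$ noise and a fixed design $\mu=\nu$. Unlabeled data then carry no information about $f_0$.

Suppose that a prior on functions $f_\theta$ satisfies $|f_\theta|\le A$ and
$$\sup_h\Pr\{\|f_\theta-h\|_{L^2(\mu)}\le\delta\}\le e^{-H}.$$
Fano's inequality, with $f_0=0$ as the reference model, shows that every estimator satisfies
$$\Pr\{\|\hat f-f_\theta\|_{L^2(\mu)}\le\delta\}\le\frac{nA^2/(2\sigma^2)+\log2}{H}. \tag{10}$$

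We also use *blocks at level $v>0$*. Every index with $a_k\ge v$ forms its own block. The other indices with $a_k>0$ are grouped greedily into blocks whose scores sum to a number in $[v,2v)$. The remainder has sum less than $v$.

*Step (I): the term $\varepsilon_n^2$.* Put $\varepsilon=\min\{1,\varepsilon_n\}$. Let $I_1,\dots,I_J$ be the blocks at level $\varepsilon$, and set
$$w_j=\sum_{k\in I_j}a_k/\varepsilon,\qquad r_j=\lceil4w_j\rceil\le5w_j,\qquad N=\prod_j(2r_j+1).$$
For each block, $\prod_{k\in I_j}(1+a_k/\varepsilon)\le2r_j+1$. This is clear for singletons, and for the other blocks the product is at most $e^2<9$. The remainder contributes at most $e$, so (3) gives $n\varepsilon^2\le eN$.

If $N<128$, the two constant functions $\pm c\varepsilon$, with $c$ small, give the required lower bound by the two-point method. Assume that $N\ge128$.

Let $U_1,\dots,U_J$ be independent and uniform on $[0,1]$. Put $X_k=U_j$ for $k\in I_j$, and let the remaining coordinates be independent uniforms. This design is log-concave. The functions
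$$u_j(x)=\sum_{k\in I_j}\frac{a_kx_k}{\varepsilon w_j}$$
satisfy $u_j(X)=U_j$.

Let $\phi_1,\dots,\phi_N$ be the real orthonormal trigonometric basis on $[0,1]^J$ of degree at most $r_j$ in coordinate $j$. It satisfies $\sum_i\phi_i^2=N$. Define
$$G_\theta=N^{-1/2}\sum_i\theta_i\phi_i,\qquad f_\theta(x)=A\sin G_\theta(u(x)),\qquad A=c\varepsilon.$$
Take $\theta$ standard Gaussian, conditioned on $|\theta|^2\le4N$. This event has probability at least $3/4$. For $k\in I_j$, Parseval's identity gives
$$a_k(f_\theta)\le A\cdot\frac{a_k}{\varepsilon w_j}\cdot2\pi r_j\cdot2\le20\pi c\,a_k.$$
The other scores vanish. Thus these problems belong to $\mathcal P(a)$ for small $c$.

Fix $h$, and put $\Phi(\theta)=\|\sin G_\theta(u(\cdot))-h\|_{L^2(\mu)}$. This function is $N^{-1/2}$-Lipschitz. Before conditioning, $G_\theta$ is standard Gaussian at every point, so $\mathbb E\Phi^2\ge(1-e^{-2})/2$. Since $\operatorname{Var}\Phi\le1/N$, it follows that $\mathbb E\Phi\ge1/2$.

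Gaussian concentration now bounds the conditioned probability of $\{\Phi\le1/4\}$ by $\frac43e^{-N/32}\le e^{-N/64}$. Apply (10) with $\delta=A/4$ and $H=N/64$. Since $nA^2\le c^2eN$, its right side is at most $3/4$ for small $c$. The risk is therefore $\gtrsim\varepsilon^2$.

*Step (II): the term $\psi_n$.* Assume that $s=\|a\|_0\ge1$, and form the blocks at the level $t$ of (4). Their number $J$ satisfies $1\le J\le s$ and
$$\psi_n\le(2J+1)t^2\le3Jt^2.$$
Put $K=\lfloor d/s^2\rfloor$. The condition on $d$ gives $K\ge256$ and $\log K\ge\frac12\log(ed)$.

Choose $JK$ disjoint groups of $s$ coordinates, indexed by $j\le J$ and $i\le K$. Let all coordinates in group $(j,i)$ equal $U_{j,i}$, where these variables and the unused coordinates are independent uniforms. For $\theta$ uniform on $\{1,\dots,K\}^J$, define
$$f_\theta(X)=A\sin\Big(J^{-1/2}\sum_j\big(U_{j,\theta_j}-\tfrac12\big)\Big),\qquad A=c\min\{1,t\sqrt J\}.$$
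To define $f_\theta$ on all of $\Omega$, replace $U_{j,\theta_j}$ by a weighted average of $|I_j|$ coordinates from its group, with weights proportional to $(a_k)_{k\in I_j}$. The corresponding scores are at most $AJ^{-1/2}a_k/t\le ca_k$. Thus these problems belong to $\mathcal P^{\rm sym}(a)$ for small $c$.

Suppose that $\theta$ and $\theta'$ differ in at least $J/2$ positions. The two arguments of the sine are $T+V$ and $T+V'$, where $T,V,V'$ are independent and symmetric, and $V,V'$ have the same law. Moreover,
$$\mathbb ET^2\le\tfrac1{12},\qquad v:=\mathbb EV^2\in[\tfrac1{24},\tfrac1{12}],\qquad \mathbb EV^4\le3v^2.$$
Since $\sin V$ and $\cos V$ are uncorrelated,
$$A^{-2}\|f_\theta-f_{\theta'}\|_{L^2(\mu)}^2\ge2\,\mathbb E\cos^2T\;\mathbb E\sin^2V\ge\tfrac{11}6(v-v^2)>\tfrac1{16}.$$
Hence any two parameters whose functions lie in one ball of radius $A/8$ agree in more than $J/2$ positions. Such a ball has prior mass at most $2^JK^{-J/2}\le K^{-J/4}$.

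Apply (10) with $H=\frac J4\log K\ge2\log2$. Since $nA^2\le c^2J\log(ed)$, its right side is at most $3/4$ for small $c$. The risk is $\gtrsim\min\{1,\psi_n\}$. Together with Step (I), this proves the theorem. ∎

## Appendix D. Proofs of Results in Section VI

**Proof of Corollary VI.1.** For bounded $n$, all the quantities have order one, so assume that $n$ is large.

First let $q\le1$. Since $\log(1+x)\le x^q/q$, the product in (3) is at most $\sqrt n$ when $\varepsilon^q=2/(q\log n)$. Hence $\varepsilon_n\lesssim(\log n)^{-1/q}$ throughout the ball. Also,
$$\psi_n\le\sum_k\min\{\tau_n^2,\tau_na_k\}\le\tau_n^{2-q}.$$
Theorem IV.4(i) gives the upper bound.

For the lower bound, take $J=\lfloor\log n\rfloor$ scores equal to $J^{-1/q}$. At $\varepsilon=J^{-1/q}/e$, the product is $(1+e)^J\ge n$. Theorem V.1 therefore gives the term $(\log n)^{-2/q}$.

It remains to treat the case $\tau_n^{2-q}\ge(\log n)^{-2/q}$. Take $s=\lceil\tau_n^{-q}\rceil$ scores equal to $s^{-1/q}$. In this case $s$ is at most a power of $\log n$, while $\log(ed)=n\tau_n^2$ is at least $n$ divided by a power of $\log n$. Thus $d\ge(4s)^4$. Since $\psi_n\gtrsim\min\{1,\tau_n^{2-q}\}$, the second part of Theorem V.1 gives the remaining term.

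Now let $q>1$ and put $A=d^{1-1/q}$. Throughout the ball, $\|a\|_1\le A$, so $\varepsilon_n\le2A/\log n$. The upper bound is trivial if $A\ge\log n$. Otherwise $d$ is at most a power of $\log n$, and $\psi_n\le\tau_nA\lesssim A^2/\log^2n$.

For the lower bound, take $a_k=A/d$ and $\varepsilon=\min\{1,A/(2\log n)\}$. Since $d\ge\log n$, the product is at least $(1+2(\log n)/d)^d\ge n$. Thus $\varepsilon_n\ge\varepsilon$, and Theorem V.1 applies. ∎

The third row of Table I follows from Theorem V.1 and the bounds $\varepsilon^{-d^*}\le(1+1/\varepsilon)^{d^*}\le(2/\varepsilon)^{d^*}$ for $\varepsilon\le1$.

**Proof of Corollary VI.2.** We use the variational argument of [1], with all norms in $L^2(\nu)$. Testing the first-order condition against $h=\tilde f-f_0$ and applying (6) gives
$$\|h\|^2+\lambda\|\nabla h\|^2=(\hat f-f_0,h)-\lambda(\nabla f_0,\nabla h)\le(\|\hat f-f_0\|+\lambda\beta)\|h\|.$$
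Consequently,
$$\mathbb E\|\nabla h\|^2\le\frac{\mathbb E(\|\hat f-f_0\|+\lambda\beta)^2}{4\lambda}\le\beta\sqrt\rho.$$
The selection claim holds whenever $\|\nabla h\|<\delta/2$. Markov's inequality completes the proof. ∎
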